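\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}

\title{Distributed Adaptive Estimation with ISS Guarantees:\\
Obstructions for Smooth Observers and\\ the Minimal Order of Lipschitz Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how complex an adaptive observer must be to track a linear source with an unknown input matrix, without excitation and without a known disturbance bound. The requirement is input-to-state stability (ISS) in its asymptotic-gain form. In discrete time, no deterministic observer with finitely many internal variables meets it, whatever the adaptive law, if its output map is semialgebraic, or if that map is $C^1$ and the signals are bounded. A continuous-time version holds when the output map is also continuous, the signals and their rates are bounded, and the input may jump. Lipschitz output maps behave differently. For a discrete-time source with $n$ states, $p$ inputs and a known Schur-stable state matrix, an observer with a locally Lipschitz output map, bounded signals and a linear ISS gain needs at least $np+p(p-1)/2+1$ internal variables per node. A switching adaptive law attains exactly this order when the communication weights are acyclic. If a residual error is tolerated, a single node can use a bank of dead-zone laws whose size is logarithmic in the inverse residual.
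\end{abstract}

\section{Introduction}
A sensor network that follows a partially unknown source has to learn the source model while using it. The input of the source is usually chosen by someone else, so the nodes cannot count on persistent excitation. Ideally their errors vanish when the disturbance does, and are small when it is small. This is the asymptotic-gain property of ISS theory \cite{SW}.

Classical adaptive laws deliver only part of it. Gradient laws are exact without disturbances, but they can drift and burst with them \cite{And,Set}. Leakage and dead zones \cite{PN,IS} restore robustness and leave a residual error. Dead zones that widen online \cite{Feng} need no disturbance bound, but they do not recover after a transient. Recent designs assign the residual in advance \cite{KK}, or give linear-like bounds in which the reference signal enters as a further input \cite{MS}.

Wafi, Montazeri Hedesh and Siami \cite{WMS} pose the full objective for directed sensor networks, and state that unmodified gradient laws meet it. A sequel \cite{WS} treats the parameter mismatch as an additional input. Section~\ref{sec:num} gives a counterexample to the discrete-time statement in \cite{WMS}. This raises the question of whether any finite-dimensional design meets the objective, and with how many variables.

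Quadratic memory bounds are known for computing least-squares or ridge solutions \cite{DKS,JA} and for fast learning from random samples \cite{SSV}. Here no estimate and no convergence rate is prescribed. Without disturbances, the $np$ entries of one parameter estimate suffice, so any further memory is the cost of robustness alone.

\textbf{The main contributions are:}
\begin{enumerate}[leftmargin=*]
\item For discrete time: no finite-dimensional observer is ISS if its output map is semialgebraic, or is $C^1$ with bounded signals (Theorem~\ref{thm:dis}). This covers the observer of \cite{WMS} under every possible adaptive law.
\item For continuous time: the same obstruction for $C^1$ or continuous semialgebraic output maps, when signals and their rates are bounded and inputs may jump (Theorem~\ref{thm:con}).
\item The main result: in discrete time, with a known Schur-stable state matrix, the minimal order of a Lipschitz observer with bounded signals and a linear ISS gain is $np+p(p-1)/2+1$ (Theorem~\ref{thm:order}). Necessity holds on every graph, and sufficiency holds for acyclic weights.
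\item For a single node with residual error $\varepsilon$: bounds on the number of memory states, whose exponents match as the gain grows (Corollary~\ref{cor:bits}), and an explicit design with $O(\log(1/\varepsilon))$ parameter estimates (Proposition~\ref{prop:bank}).
\end{enumerate}

Several tools come from other fields. The lower bounds use the locking sequences of Blum and Blum \cite{BB}. Nesting such arguments, and matching them by cyclic search in a tree, follows the theory of memory in infinite games \cite{DJW}. Noise levels are combined in the spirit of Lepskii \cite{Lep}. The weight used to count the tree is modelled on Harish-Chandra's estimates for spherical functions, and the encoding of the tree is close to \cite{BK}.

\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_\infty$ is the maximum norm, and $\|\cdot\|_F$ is the Frobenius norm. Coordinate vectors are $\e_1,\e_2,\dots$. A \emph{gain} is a continuous nondecreasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. It is \emph{linear} if $\alpha(r)=cr$. A map is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities.

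\section{Communication Network}
We use the network of \cite{WMS}. Agent $0$ is the source, with state $x_0\in\R^n$. Sensing node $i\in\{1,\dots,m\}$ holds an estimate $x_i\in\R^n$ and receives
\[
z_i=\sum_{j=0}^m w_{ij}x_j,\qquad w_{ij}\ge0,\quad w_{ii}=0,\quad \sum_{j=0}^m w_{ij}=1 .
\]
Every node is reachable from the source along edges of positive weight. The weights are \emph{acyclic} if these edges contain no directed cycle.

\begin{remark}
In \cite{WMS} the weights are chosen by the designer. Acyclic weights are then always available, since one can use a spanning tree rooted at the source. Also, the errors $x_i-z_i$ of \cite{WMS} and the tracking errors $x_i-x_0$ are related by the augmented Laplacian, which is invertible. We use the tracking errors.
\end{remark}

\section{Problem Formulation}
Unless stated otherwise, only the input matrix is uncertain. Its perturbation $\Theta$ lies in $\mathcal B_p$, where $n,p\ge1$ and
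\[
\mathcal B_q\coloneqq\{\Theta\in\R^{n\times q}:\|\Theta\|\le1\}.
\]
The input is known to all nodes and has norm at most $1$. Other known bounds reduce to these by a change of units. All negative results remain valid if the state matrix is uncertain as well.

\subsection{Problem 1: Continuous-time Dynamics}
The source and node $i$ obey
\begin{equation}\label{eq:con}
\dot x_0=F_\ast x_0+(G_\ast+\Theta)v_0+d_0,\qquad \dot x_i=h_i(\xi_i,z_i,v_0).
\end{equation}
Here $F_\ast$ is Hurwitz, $v_0$ and $d_0$ are piecewise continuous, and $d_0$ is bounded. We call $h_i:\R^{N_i}\times\R^n\times\R^p\to\R^n$ the \emph{output map} and $N_i$ the \emph{order}. The vector $\xi_i(t)\in\R^{N_i}$ collects the internal variables that $h_i$ uses. The \emph{adaptive law} that generates it may be any deterministic function of the past of $x_0$ and $v_0$.

Node $i$ has \emph{bounded signals} if $(\xi_i,z_i)$ is bounded for each admissible source, input and disturbance. It has \emph{bounded rates} if $(\xi_i,z_i)$ is Lipschitz in $t$ in each such case. No uniformity is assumed.

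\textbf{Main objective}: Find observers and a gain $\alpha$ such that, for all $\Theta$, $v_0$, $d_0$ and $i$,
\begin{equation}\label{eq:ISSc}
\limsup_{t\to\infty}\|x_i(t)-x_0(t)\|\le\alpha\Big(\limsup_{t\to\infty}\|d_0(t)\|\Big).
\end{equation}

\subsection{Problem 2: Discrete-time Dynamics}
Now $A_\ast$ is Schur-stable, $\delta_k$ is bounded, and
\begin{equation}\label{eq:dis}
x_{0,k+1}=A_\ast x_{0,k}+(B_\ast+\Theta)u_k+\delta_k,\qquad x_{i,k+1}=h_i(\xi_{i,k},z_{i,k},u_k).
\end{equation}
The vector $\xi_{i,k}\in\R^{N_i}$ may be any deterministic function of $x_{0,0},\dots,x_{0,k}$ and $u_0,\dots,u_{k-1}$. Bounded signals are defined as before. Our constructions use only local, time-invariant laws
\begin{equation}\label{eq:law}
\xi_{i,k+1}=f(\xi_{i,k},z_{i,k},u_k,z_{i,k+1}).
\end{equation}

\textbf{Main objective}: Find observers and a gain $\alpha$ such that, for all $\Theta$, $u$, $\delta$ and $i$,
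\begin{equation}\label{eq:ISSd}
\limsup_{k\to\infty}\|x_{i,k}-x_{0,k}\|\le\alpha(\bar\delta)+\varepsilon,\qquad \bar\delta\coloneqq\limsup_{k\to\infty}\|\delta_k\|,
\end{equation}
with $\varepsilon=0$. Throughout, \emph{ISS} means \eqref{eq:ISSc}, or \eqref{eq:ISSd} with $\varepsilon=0$. If $\varepsilon>0$ we speak of ISS with \emph{residual} $\varepsilon$.

\begin{remark}\label{rem:sup}
The objective in \cite{WMS} uses the supremum of the disturbance. If a time-invariant network meets that objective from every initial condition, then restarting it at late times gives \eqref{eq:ISSc} or \eqref{eq:ISSd}. Our negative results do not concern supremum bounds that hold only from a special initialization, or gains that depend on the input.
\end{remark}

\subsection{Unified Notation}
Set
\[
D_q\coloneqq nq+\tfrac12q(q-1),\qquad Z_0\coloneqq\{(u,y)\in\R^p\times\R^n:\|u\|\le1,\ \|y\|\le2\}.
\]
A \emph{letter} is an element of $Z_0$, and a \emph{word} is a finite sequence of letters. In Problem~2, the letter $(u,y)$ stands for one step with input $u$ and $x_{0,k+1}=A_\ast x_{0,k}+B_\ast u+y$. In Problem~1, it stands for one time unit with $v_0=u$ and $\dot x_0=F_\ast x_0+G_\ast u+y$. Every $\Theta\in\mathcal B_p$ generates this letter, under the disturbance $y-\Theta u$.

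Fix the initial conditions and a node $i$. A word $\w$ determines the values of $(\xi_i,z_i,x_0)$ at its end, and hence the \emph{predictor}
\[
g_\w(u)\coloneqq h_i(\xi_i,z_i,u)-A_\ast x_0-B_\ast u ,
\]
with $(F_\ast,G_\ast)$ in place of $(A_\ast,B_\ast)$ in Problem~1. A \emph{chain} is a finite sequence of pairs $(\Theta_j,r_j)\in\mathcal B_p\times(0,\infty)$. The inputs on which its $j$-th model is compatible with all earlier ones form the set
\[
K_j\coloneqq\{u:\|u\|\le1,\ \|(\Theta_j-\Theta_l)u\|\le r_l\ \text{ for all }l<j\}.
\]
An ISS observer can be forced to remember a whole chain at once.

\begin{lemma}\label{lem:chain}
In Problem~2, assume \eqref{eq:ISSd} and put $\bar\alpha(r)=\alpha(r)+r+\varepsilon$. For every chain there is a word $\w$ such that
\begin{equation}\label{eq:chain}
\|g_\w(u)-\Theta_ju\|\le\bar\alpha(r_j)\qquad\text{for all $j$ and all }u\in K_j ,
\end{equation}
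and \eqref{eq:chain} persists when letters $(0,0)$ are appended to $\w$. If node $i$ has bounded signals, the words can be chosen so that all the resulting values of $(\xi_i,z_i,x_0)$ lie in one compact set, independent of the chain.

In Problem~1, assume \eqref{eq:ISSc}, a continuous $h_i$, and bounded signals and rates. Then the same conclusions hold for some $\bar\alpha$ with $\bar\alpha(r)\to0$ as $r\to0$.
\end{lemma}

All proofs are in the Appendix.

\section{Adaptive Estimation for Problem 1}
Consider a chain that alternates between two opposite matrices, with rapidly decreasing tolerances. By Lemma~\ref{lem:chain}, a single predictor must reverse its slope at each smaller scale of the input. The usual classes of output maps cannot do this.

\begin{theorem}\label{thm:con}
Suppose some node in \eqref{eq:con} has bounded signals and rates, and its output map is either $C^1$, or continuous and semialgebraic. Then \eqref{eq:ISSc} fails for every gain, whatever the graph, the orders and the adaptive laws.
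\end{theorem}

The continuous-time design of \cite{WMS} is a polynomial differential equation, so bounded solutions have bounded rates. Hence it cannot both satisfy \eqref{eq:ISSc} and keep its signals bounded. The theorem does not cover discontinuous output maps, such as sliding-mode injections.

\section{Adaptive Estimation for Problem 2}
\subsection{Smooth and Semialgebraic Observers}
In discrete time the semialgebraic case needs neither continuity nor boundedness.

\begin{theorem}\label{thm:dis}
Suppose some node in \eqref{eq:dis} has a semialgebraic output map, or has a $C^1$ output map and bounded signals. Then the network is not ISS for any gain, whatever the graph, the orders and the adaptive laws.
\end{theorem}

The output map of \cite{WMS} is $S_ix_i+(\hat A_i-S_i)z_i+\hat B_iu$. It is a polynomial in $z_i$, $u$ and $\xi_i=(x_i,\hat A_i,\hat B_i)$. Thus no rule for computing $\hat A_i,\hat B_i$ from past data makes it ISS, including projection, leakage, dead zones, least squares and the reuse of stored samples. Switching among finitely many models by polynomial tests does not help either.

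\subsection{The Minimal Order of Lipschitz Observers}
The obstruction disappears when $C^1$ is weakened to Lipschitz, and the required order can then be found exactly.

\begin{theorem}\label{thm:order}
In Problem~2, let
\[
N^\ast\coloneqq np+\tfrac12p(p-1)+1 .
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On any graph, suppose the network is ISS with a linear gain. Then every node with a locally Lipschitz output map and bounded signals has order at least $N^\ast$.
\item Suppose the weights are acyclic. Then there is an observer of order $N^\ast$, with a globally Lipschitz output map and a switching law \eqref{eq:law}, that can be used at every node. From every initial condition, its signals are bounded and the network is ISS with a linear gain.
\end{enumerate}
\end{theorem}

Each term of $N^\ast$ has a meaning. The observer must store $\Theta$, which takes $np$ variables. It must also store a flag of nested subspaces, near which the input has successively settled, and flags in $\R^p$ have $p(p-1)/2$ degrees of freedom. One more variable is needed because the process can restart at any smaller scale.

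We now describe the observer in (ii). It is built for the regression
\begin{equation}\label{eq:reg}
y_k=\Theta\phi_k+\delta_k,\qquad \Theta\in\mathcal B_q,\qquad \|\phi_k\|\le1\ \text{ for all large }k .
\end{equation}
Fix $\lambda\ge4$ and the tolerances $r_j\coloneqq2\lambda^{-j}$. Given $\Theta_0=0,\Theta_1,\dots,\Theta_L\in\mathcal B_q$ and a regressor $\phi$, let $\pi_j$ be coordinatewise clipping to the cube $Q_j=\{v:\|v-\Theta_j\phi\|_\infty\le2r_j\}$. The prediction of $y$ is
\begin{equation}\label{eq:clip}
\hat y=\pi_0\circ\pi_1\circ\dots\circ\pi_L(0).
\end{equation}
For $L=\infty$ we take the limit. It exists because the ranges of these compositions are nested and have $\|\cdot\|_\infty$-diameter at most $4r_L$.

\begin{lemma}\label{lem:clip}
Let $1\le L\le\infty$, and form $\hat y_k$ from $\phi_k$ and matrices $\Theta_{j,k}$. Suppose that each level $1\le j\le L$ with $r_j>2\bar\delta$ satisfies $\|y_k-\Theta_{j,k}\phi_k\|\le r_j$ for all large $k$. Then
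\[
\limsup_{k\to\infty}\|\hat y_k-y_k\|\le6\sqrt n\,\max\{\lambda\bar\delta,\lambda^{-L}\}.
\]
\end{lemma}

Exact ISS needs $L=\infty$. The key point is that the levels need not be independent. Level $j+1$ matters only for data that pass all earlier tests, and this greatly reduces the number of candidates.

\begin{lemma}\label{lem:tree}
Let $\eta>0$. For every sufficiently large $\lambda$ there is a rooted tree with labels in $\mathcal B_q$, root label $0$, and a finite nonempty set of children at each vertex, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\Theta_0,\dots,\Theta_j$ label a path from the root, and let $\Theta\in\mathcal B_q$. The last vertex has a child whose label $\Theta'$ satisfies $\|y-\Theta'\phi\|\le r_{j+1}$ whenever
\[
\|\phi\|\le1,\qquad \|y-\Theta_l\phi\|\le r_l\ \ (0\le l\le j),\qquad \|y-\Theta\phi\|\le\tfrac12r_{j+1}.
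\]
\item There are at most $\lambda^{(D_q+\eta)j}$ vertices at depth $j$.
\end{enumerate}
\end{lemma}

Order the children of each vertex. The observer keeps an infinite path from the root, predicts by \eqref{eq:clip} with the labels of that path, and updates it as follows.

\textbf{Switching law}: Find the least $j\ge1$ with $\|y_k-\Theta_j\phi_k\|>r_j$. Advance the vertex at depth $j$ to its next sibling in cyclic order, and continue the path through first children. If there is no such $j$, keep the path.

Property (b) allows the path to be stored in $D_q+1$ real numbers, with a Lipschitz output map. The same construction handles an unknown state matrix, although we do not claim that the resulting order is minimal.

\begin{corollary}\label{cor:A}
Replace $A_\ast$ in the source \eqref{eq:dis} by an unknown $A_\ast+\Delta A$, where $\|\Delta A\|\le a$ for a known $a$ with $\|A_\ast\|+a<1$. Then Theorem~\ref{thm:order}(ii) holds with order $D_{n+p}+1$.
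\end{corollary}

The number $D_p$ also governs digital memory, with no regularity assumption on the output map.

\begin{corollary}\label{cor:bits}
Let $m=1$ and $x_{1,k+1}=A_\ast x_{0,k}+B_\ast u_k+g(\xi_k,u_k)$, where $\xi_k$ takes at most $M$ values and $g$ is arbitrary. ISS with linear gain $c$ and residual $\varepsilon\in(0,1)$ requires $M\ge c_1\varepsilon^{-D_p}$. Conversely, for every $\eta>0$ there is a $c$ for which $M\le c_2\varepsilon^{-D_p-\eta}$ suffices. The positive constants $c,c_1,c_2$ do not depend on $\varepsilon$.
\end{corollary}

\subsection{Banks of Dead-zone Laws}
The observer of minimal order stores a path in the digits of its variables, so it is mainly an existence result. If a residual is acceptable, one can instead feed \eqref{eq:clip} with $L$ ordinary dead-zone laws:
\begin{equation}\label{eq:bank}
\Theta_{j,k+1}=\operatorname{Proj}\big[\Theta_{j,k}+\operatorname{dz}_j(y_k-\Theta_{j,k}u_k)\,u_k^\top\big],\qquad j=1,\dots,L .
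\end{equation}
Here $\operatorname{Proj}$ is the Frobenius projection onto $\mathcal B_p$, and $\operatorname{dz}_j(v)$ is $v$ minus its projection onto the ball of radius $r_j/2$.

\begin{proposition}\label{prop:bank}
Let $m=1$, $\phi_k=u_k$, $y_k=x_{0,k+1}-A_\ast x_{0,k}-B_\ast u_k$ and $x_{1,k+1}=A_\ast x_{0,k}+B_\ast u_k+\hat y_k$. Then \eqref{eq:clip} and \eqref{eq:bank} give ISS with linear gain $6\sqrt n\lambda$ and residual $6\sqrt n\lambda^{-L}$, from every initial condition.

Conversely, on any graph, suppose that for each $(\xi_i,z_i)$ every coordinate of $h_i(\xi_i,z_i,\cdot)$ is continuous and agrees at each point with one of $S$ affine functions. Then ISS with linear gain $c$ requires a residual $\varepsilon>(8c+16)^{-S-2}$.
\end{proposition}

The bank has $S=2L+3$. Exponential decay of the residual in the number of affine models is therefore the best possible.

\section{Numerical Results}\label{sec:num}
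The following example can be checked by hand. It shows that the bound in \cite[Section~5.3]{WMS} fails even from zero initial conditions.

\textbf{Source dynamics:} Take $m=n=p=1$ and $x_{0,k+1}=\delta_k$, so that both true parameters are zero. Let $0<\sigma\le0.01$, and let $T\ge3/(130\sigma^2)$ be an integer. One period consists of $T$ repetitions of the two steps $(u,\delta)=(\sigma,\sigma),(0,0)$, followed by the single step $(1,0)$.

\textbf{Sensing node:} We use the normalized gradient law of \cite{WMS} with the values simulated there: damping $0.5$, adaptive gain $1.3$ and normalization floor $0.01$. With $e_k=x_{1,k}-x_{0,k}$, the law is driven by the measured mismatch
\[
e_{k+1}-0.5e_k=\hat A_kx_{0,k}+\hat B_ku_k-x_{0,k+1}.
\]

The estimate $\hat A$ stays at $0$. Each small pulse multiplies $1-\hat B$ by $1-130\sigma^2$, and the last step of the period replaces $\hat B$ by $-0.3\hat B$. Just before that step, $1\ge\hat B\ge1-1.3\exp(-3)>0.93$, and the mismatch in that step equals $\hat B$. Hence $\limsup_k|e_k|\ge0.93/1.5>0.6$, although $|\delta_k|\le\sigma$ and $\sigma$ is arbitrarily small.

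Table~\ref{tab} compares the minimal order with the number of unknown parameters.

\begin{table}[h]
\centering
\caption{The order in Theorem~\ref{thm:order} for $n=2$.}\label{tab}
\begin{tabular}{l|ccccc}
\toprule
Inputs $p$ & 1 & 2 & 3 & 5 & 10\\
\midrule
Unknown parameters $np$ & 2 & 4 & 6 & 10 & 20\\
Minimal order $N^\ast$ & 3 & 6 & 10 & 21 & 66\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
Without excitation, ISS forces an observer to retain different models at different scales of the input. In discrete time this excludes finite-dimensional semialgebraic observers, and $C^1$ observers with bounded signals. For a known Schur-stable state matrix and acyclic weights, Lipschitz observers with bounded signals and a linear gain exist exactly from order $np+p(p-1)/2+1$ on.

Three questions remain open. We do not know whether this order suffices for prescribed weights with cycles, or whether the switching law can be replaced by a continuous one. For the unknown state matrix of Corollary~\ref{cor:A}, we have only located the minimal order between $D_p+1$ and $D_{n+p}+1$.

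\appendix
\section{Proofs}
Two standard facts are used. First, the fibers $\{t:(a,t)\in X\}$ of a semialgebraic set $X\subset\R^d\times\R$ have a uniformly bounded number of connected components \cite[Chapter~3]{vdD}. Second, a real Lipschitz function on a subset of $\R^d$ has a Lipschitz extension to $\R^d$ \cite{McS}.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:chain}:}
For $Z\subseteq Z_0$, a \emph{$Z$-extension} of a word is obtained by appending finitely many letters of $Z$, possibly none.

\emph{Step 1: a uniform bound.} Suppose node $i$ has bounded signals. We claim that, for some word $\w_0$, the value of $(\xi_i,z_i,x_0)$ is bounded uniformly over all $Z_0$-extensions of $\w_0$. Otherwise we could extend repeatedly so that its norm exceeds $1,2,3,\dots$. The resulting infinite word is generated by $\Theta=0$ and a bounded disturbance. The source state is then bounded by stability, and $(\xi_i,z_i)$ is bounded by assumption, a contradiction. In Problem~1 the same argument, applied to the supremum plus the Lipschitz constant in $t$, bounds both uniformly after the end of $\w_0$. If bounded signals are not assumed, let $\w_0$ be empty.

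\emph{Step 2: locking one model.} Let $Z\subseteq Z_0$ contain $(0,0)$, and suppose that $\|y-\Theta u\|\le r$ on $Z$, where $\Theta\in\mathcal B_p$ and $r>0$. We claim that every $Z_0$-extension of $\w_0$ has a $Z$-extension $\w'$ such that
\begin{equation}\label{eq:lock}
\|g_{\w''}(u)-y\|\le\bar\alpha(r)\quad\text{for all $Z$-extensions $\w''$ of $\w'$ and all }(u,y)\in Z .
\end{equation}

In Problem~2, appending $(u,y)$ to $\w''$ produces the tracking error $g_{\w''}(u)-y$. If no $\w'$ existed, we could keep appending letters of $Z$ so that the error exceeds $\alpha(r)+r+\varepsilon$ infinitely often. This infinite word is generated by $\Theta$ and a bounded disturbance with $\bar\delta\le r$, which contradicts \eqref{eq:ISSd}.

In Problem~1, the same argument gives a $\w'$ after which $\|x_i-x_0\|\le\alpha(r)+r$ at all times, along every $Z$-extension. Append $(u,y)\in Z$ to such an extension $\w''$. By Step~1 and the uniform continuity of $h_i$ on compact sets, the derivative of $x_i-x_0$ stays within $\omega(s)$ of $g_{\w''}(u)-y$ during the next $s\le1$ time units. Here $\omega(s)\to0$ as $s\to0$, and $\omega$ does not depend on the word or the letter. Integration gives \eqref{eq:lock} with
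\[
\bar\alpha(r)=\inf_{0<s\le1}\Big[\frac{2(\alpha(r)+r)}{s}+\omega(s)\Big],
\]
which tends to $0$ with $r$.

\emph{Step 3: nesting.} Put $Z_j=\{(u,y)\in Z_{j-1}:\|y-\Theta_ju\|\le r_j\}$. Starting from $\w_0$, apply Step~2 to $Z_1,Z_2,\dots$ in turn, and let $\w$ be the final word. The sets decrease and contain $(0,0)$. So every instance of \eqref{eq:lock} applies to $\w$, also with zero letters appended. If $u\in K_j$, then $(u,\Theta_ju)\in Z_j$, and \eqref{eq:chain} follows. \qed

\medskip\noindent\textbf{Proof of Theorems~\ref{thm:con} and~\ref{thm:dis}:}
Assume ISS, so that Lemma~\ref{lem:chain} applies with $\bar\alpha(r)\to0$. Take $r_0\in(0,1]$ and choose successively $0<r_j\le r_{j-1}/2$ with $\bar\alpha(r_j)\le r_{j-1}/8$. Let $\w$ be the word for the chain $\big((-1)^j\e_1\e_1^\top,r_j\big)$, $1\le j\le J$. Put $t_j=r_{j-1}/2$ and $\psi(t)=\e_1^\top g_\w(t\e_1)$. For $|t|\le t_j$ we have $t\e_1\in K_j$, so $|\psi(t)-(-1)^jt|\le t_j/4$. Therefore
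\begin{equation}\label{eq:alt}
(-1)^j\psi(t_j)>0,\qquad (-1)^j\,\frac{\psi(t_j)-\psi(0)}{t_j}\ge\frac12 .
\end{equation}

Suppose $h_i$ is semialgebraic. Then $\{t:\psi(t)>0\}$ is the fiber over $(\xi_i,z_i,x_0)$ of a fixed semialgebraic set. By \eqref{eq:alt} it has at least $\lfloor J/2\rfloor$ components. Since $J$ is arbitrary, this is impossible.

Suppose $h_i$ is $C^1$ and the signals are bounded. Take $J=2$. By \eqref{eq:alt} and the mean value theorem, $\psi'$ varies by at least $1$ on $[0,r_0/2]$. But $(\xi_i,z_i)$ lies in a compact set independent of $r_0$. For small $r_0$ this contradicts the uniform continuity of $\partial h_i/\partial u$ on compact sets. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:order}(i):}
Let the gain be $cr$, and put
\[
C=c+2,\qquad \kappa=\frac1{4np},\qquad \tau=\max\{2C+1,\sqrt p/\kappa\}\ge5 .
\]
Then $\bar\alpha(r)\le Cr$. We construct many predictors that are far apart in the supremum norm on the unit ball.

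\emph{Step 1: one block.} Fix a radius $R\in(0,1]$, a tolerance $\rho>0$ and a sign, and put $\sigma=\tau\rho/R$. A \emph{grid point} is a pair $(Y,V)$, with $Y\in\R^{n\times p}$ and $V\in\R^{p\times p}$ unit upper triangular, whose $D_p$ free entries lie in $[0,\kappa]\cap\sigma\mathbb Z$. There are at least $(\kappa R/(\tau\rho))^{D_p}$ grid points. Let $v_l^\top$ be row $l$ of $V$, and let $v_0=0$. The \emph{block} of $(Y,V)$ is the chain
\[
\Theta^{(l)}=\pm\tfrac12\e_1\e_1^\top+Y+\kappa\,\e_1v_l^\top\in\mathcal B_p,\qquad r^{(l)}=\rho\tau^{-l},\qquad l=0,\dots,p-1 .
\]
A function $g$ \emph{fits} the block if, for every $l$, it satisfies $\|g(u)-\Theta^{(l)}u\|\le Cr^{(l)}$ whenever
\begin{equation}\label{eq:fit}
\|u\|\le R,\qquad \|(\Theta^{(l)}-\Theta^{(j)})u\|\le r^{(j)}\quad(0\le j<l).
\end{equation}

We claim that functions $g,g'$ fitting the blocks of distinct grid points $(Y,V)$, $(Y',V')$ are at least $\rho\tau^{-p}$ apart. If $Y$ and $Y'$ differ in column $b$, take $l=0$ and $u=R\e_b$. Then $\|g(u)-g'(u)\|\ge R\sigma-2C\rho\ge\rho$.

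If $Y=Y'$, let $l$ be the first row in which $V$ and $V'$ differ, and let $b>l$ be a column in which that row differs. Define $s$ by $\kappa s(V'_{lb}-V_{lb})=r^{(l-1)}$, so that $|s|\le\rho/(\kappa\sigma)\le R/\sqrt p$. Give $u$ the entry $s$ in position $b$, and zeros in all other positions after $l$. Determine its first $l$ entries by back substitution in $v_1^\top u=\dots=v_l^\top u=0$. Since $\kappa p\le1$, every entry has modulus at most $|s|$, and so $\|u\|\le R$. Moreover,
\[
v_j'^\top u=0\ \ (j<l),\qquad \kappa v_l'^\top u=r^{(l-1)} .
\]
Thus $u$ satisfies \eqref{eq:fit} for both blocks, and
\[
\|g(u)-g'(u)\|\ge r^{(l-1)}-2Cr^{(l)}\ge r^{(l)}\ge\rho\tau^{-p}.
\]

\emph{Step 2: two blocks.} Let $0<\zeta\le\rho\le1$ and $R=\rho\tau^{-p}$. Form a chain from a block with radius $1$, tolerance $\rho$ and sign $+$, followed by a block with radius $R$, tolerance $\zeta$ and sign $-$. On the ball of radius $R$, any two models differ by at most $2R$, which is below every tolerance of the first block. Hence the predictor given by Lemma~\ref{lem:chain} fits both blocks. Varying the two grid points yields at least
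\[
\Big(\frac{\kappa}{\tau\rho}\Big)^{D_p}\Big(\frac{\kappa R}{\tau\zeta}\Big)^{D_p}=\Big(\frac{\kappa^2}{\tau^{p+2}}\Big)^{D_p}\zeta^{-D_p}
\]
predictors, pairwise at least $\zeta\tau^{-p}$ apart.

Now let $\rho$ range over the powers of $\tau^{-p-2}$ in $[\zeta,1]$. Suppose $g$ belongs to $\rho$ and $g'$ belongs to $\rho'<\rho$. Then $\zeta\le\rho'\le R/\tau^2$. The first block of $g'$ and the second block of $g$ give
\[
\e_1^\top\big(g'(R\e_1)-g(R\e_1)\big)\ge\big(\tfrac12R-C\rho'\big)+\big(\tfrac14R-C\zeta\big)\ge\tfrac12R\ge\zeta .
\]
Altogether we have at least $c_3\zeta^{-D_p}\log(1/\zeta)$ predictors, pairwise at least $\zeta\tau^{-p}$ apart, where $c_3>0$ does not depend on $\zeta$.

\emph{Step 3: volume.} If zero letters are appended forever, then $x_0\to0$, and ISS gives $z_i\to0$. By Lemma~\ref{lem:chain} we may therefore assume that $\|x_0\|,\|z_i\|\le\zeta^2$ at the end of each word. All values of $(\xi_i,z_i,u)$ lie in a compact set independent of $\zeta$, on which $h_i$ is Lipschitz. So, for small $\zeta$, the values of $\xi_i$ are pairwise at least $c_4\zeta$ apart, with $c_4>0$ fixed. A bounded subset of $\R^{N_i}$ contains only $O(\zeta^{-N_i})$ such points. Letting $\zeta\to0$ gives $N_i>D_p$. \qed

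\medskip\noindent\textbf{Proof of Lemma~\ref{lem:clip}:}
We always have $\hat y_k\in Q_0$, that is, $\|\hat y_k\|_\infty\le4$. If $\bar\delta\ge1/\lambda$, this gives $\limsup\|\hat y_k-y_k\|_\infty\le5+\bar\delta\le6\lambda\bar\delta$.

Otherwise $r_1>2\bar\delta$, and $\|y_k\|\le2=r_0$ for large $k$. Take a finite $J\le L$ with $r_J>2\bar\delta$. For large $k$ we have $\|y_k-\Theta_{j,k}\phi_k\|\le r_j$ for all $j\le J$. Since $r_j+3r_{j+1}\le2r_j$, it follows that $Q_0\supseteq\dots\supseteq Q_J$. Hence $\hat y_k\in Q_J$ and $\|\hat y_k-y_k\|_\infty\le3r_J$. The infimum of $r_J$ over such $J$ is at most $2\max\{\lambda\bar\delta,\lambda^{-L}\}$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:tree}:}
\emph{Step 1: construction.} Each vertex also carries a positive definite $q\times q$ matrix, with $P_0=I$ at the root. Consider a vertex at depth $j$ with data $(\Theta_j,P_j)$, and write
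\[
W(\Theta)=\frac{(\Theta-\Theta_j)P_j^{-1/2}}{2r_j}.
\]
For $W\in\R^{n\times q}$, and with $\sigma=1/(24\lambda)$, define
\[
|x|_W=(\|x\|^2+\|Wx\|^2)^{1/2},\qquad U(W)=\{W':\|(W'-W)x\|\le\sigma|x|_W\ \text{for all }x\in\R^q\}.
\]
The volume of $U(W)$ is $\sigma^{nq}\det(I+W^\top W)^{-n/2}$ times a constant depending on $n$ and $q$. By the triangle inequality,
\begin{equation}\label{eq:equiv}
\tfrac12|x|_W\le|x|_{W'}\le\tfrac32|x|_W\qquad\text{for }W'\in U(W).
\end{equation}
Choose as children a maximal set of labels $\Theta'\in\mathcal B_q$ whose sets $U(W(\Theta'))$ are pairwise disjoint. It is finite, because these sets lie in a bounded region and their volumes are bounded below. Give the child $\Theta'$, with $W=W(\Theta')$, the matrix
\begin{equation}\label{eq:P}
P_{j+1}=\tfrac12P_j^{1/2}(I+W^\top W)P_j^{1/2}=\frac12\Big(P_j+\frac{(\Theta'-\Theta_j)^\top(\Theta'-\Theta_j)}{4r_j^2}\Big).
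\end{equation}

\emph{Step 2: property (a).} Let $W=W(\Theta)$. By maximality, $U(W)$ meets $U(W')$ for some child $\Theta'$, where $W'=W(\Theta')$. Then \eqref{eq:equiv} gives $|x|_{W'}\le3|x|_W$, and so $\|(W-W')x\|\le4\sigma|x|_W$ for all $x$.

Let $(\phi,y)$ satisfy the hypotheses in (a). Then $\|(\Theta_{l+1}-\Theta_l)\phi\|\le2r_l$ for $l<j$, so \eqref{eq:P} gives $\phi^\top P_j\phi\le1$ by induction. Also $\|(\Theta-\Theta_j)\phi\|\le2r_j$. Thus $x=P_j^{1/2}\phi$ has $|x|_W\le\sqrt2$, and
\[
\|(\Theta-\Theta')\phi\|=2r_j\|(W-W')x\|\le8\sqrt2\,\sigma r_j\le\tfrac12r_{j+1}.
\]
This proves (a).

\emph{Step 3: a weight.} Put $\vartheta=\min\{1,\eta/(2q)\}$. For $P\succ0$ with eigenvalues $\mu_1\ge\dots\ge\mu_q$, define
\[
\Psi(P)=(\det P)^{\vartheta/2}\prod_{l=1}^{q-1}(\mu_1\cdots\mu_l)^{1/2}.
\]
Work in an orthonormal eigenbasis of $P_j$, ordered by decreasing eigenvalues $\mu_l$. Let $W_l$ consist of the first $l$ columns of $W$, and put
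\[
d_l(W)=\det(I+W_l^\top W_l),\qquad d_0=1,\qquad \Phi(W)=d_q^{\vartheta/2}\prod_{l=1}^{q-1}d_l^{1/2}.
\]
By \eqref{eq:P}, the leading $l\times l$ minor of $P_{j+1}$ is $2^{-l}\mu_1\cdots\mu_l\,d_l(W)$. By Cauchy interlacing, it is at most the product of the $l$ largest eigenvalues of $P_{j+1}$. Hence
\begin{equation}\label{eq:Psi}
\Psi(P_{j+1})\ge2^{-q^2}\,\Psi(P_j)\,\Phi(W).
\end{equation}

\emph{Step 4: counting.} Below, $C_1$ and $C_2$ depend only on $n$, $q$ and $\eta$. By \eqref{eq:equiv}, each $d_l$ stays within a factor $4^q$ of $d_l(W)$ on $U(W)$. The volume formula and disjointness therefore give
\begin{equation}\label{eq:sum}
\sum_{\text{children}}\frac1{\Phi(W)}\le C_1\lambda^{nq}\int_{\R^{n\times q}}d_q^{-(n+\vartheta)/2}\prod_{l=1}^{q-1}d_l^{-1/2}\,dW .
\end{equation}
The integral can be evaluated one column at a time. Let $a$ be column $l$ of $W$, and let $H=I_n+W_{l-1}W_{l-1}^\top$. Then $\det H=d_{l-1}$ and $d_l=d_{l-1}(1+a^\top H^{-1}a)$. Substituting $a=H^{1/2}a'$ gives
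\[
d_{l-1}^{-1/2}\int_{\R^n}d_l^{-(n+\vartheta)/2}\,da=\mathcal I\,d_{l-1}^{-(n+\vartheta)/2},\qquad
\mathcal I\coloneqq\int_{\R^n}(1+\|a'\|^2)^{-(n+\vartheta)/2}\,da'<\infty .
\]
Applying this for $l=q,q-1,\dots,1$ shows that the integral in \eqref{eq:sum} equals $\mathcal I^q$.

By \eqref{eq:Psi}, \eqref{eq:sum} and induction, the sum of $1/\Psi(P_j)$ over all vertices at depth $j$ is at most $(C_2\lambda^{nq})^j$. On the other hand, \eqref{eq:P} gives $\|P_j\|\le\lambda^{2j}$, so that $\Psi(P_j)\le\lambda^{j(q\vartheta+q(q-1)/2)}$. The number of vertices at depth $j$ is therefore at most $(C_2\lambda^{D_q+\eta/2})^j$. This proves (b) once $\lambda^{\eta/2}\ge C_2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:order}(ii):}
We first treat the regression \eqref{eq:reg}, using the tree of Lemma~\ref{lem:tree} with $\eta=1/4$.

\emph{Step 1: the switching law settles.} Let $J\ge1$ satisfy $r_J>2\bar\delta$. Consider only times so large that $\|\phi_k\|\le1$ and $\|\delta_k\|\le r_J/2$. Then $\|y_k\|\le r_0$. A vertex is advanced only if it fails its test while all its ancestors pass theirs. So, by Lemma~\ref{lem:tree}(a), every vertex of depth less than $J$ has a child that is never advanced.

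Suppose that the levels before $j\le J$ have stopped switching. The vertex at depth $j$ then moves cyclically through a fixed finite set, and it stops at the latest when it reaches that child. By induction, levels $1,\dots,J$ switch only finitely often, so they all pass their tests eventually. Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:reggain}
\limsup_{k\to\infty}\|\hat y_k-y_k\|\le6\sqrt n\,\lambda\bar\delta
\end{equation}
from every initial path.

\emph{Step 2: storing a path.} Put $N=D_q+1$ and $s=D_q+\frac12$. Number the vertices of each depth $0,1,2,\dots$ in lexicographic order. Let $\ell_j(\omega)$ be the number of the depth-$j$ vertex of a path $\omega$, and define
\[
t(\omega)=c_5\sum_{j\ge1}\lambda^{-sj}\ell_j(\omega).
\]
By Lemma~\ref{lem:tree}(b), we can choose $c_5>0$ so that $t(\omega)\in[0,1)$ for all $\omega$. Every $\ell_j$ is nondecreasing in the lexicographic order of paths. So paths that first differ at depth $j$ satisfy $|t(\omega)-t(\omega')|\ge c_5\lambda^{-sj}$.

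Since $s<N$, there is an integer $\beta\ge2$ with $\beta^N\ge(2\beta)^s$. Expand $t(\omega)$ in base $\beta^N$, identify its digits with vectors $a_l\in\{0,\dots,\beta-1\}^N$, and set
\[
\xi(\omega)=\sum_{l\ge1}(2\beta)^{-l}a_l\in[0,1]^N .
\]
If the expansions of $t$ and $t'$ first differ at digit $l$, then $\|\xi-\xi'\|_\infty\ge\frac12(2\beta)^{-l}$, while $|t-t'|\le\beta^{-N(l-1)}\le(2\beta)^{-s(l-1)}$. For paths that first differ at depth $j$, it follows that
\begin{equation}\label{eq:sep}
\|\xi(\omega)-\xi(\omega')\|_\infty\ge\frac{|t-t'|^{1/s}}{4\beta}\ge\frac{c_5^{1/s}}{4\beta}\,\lambda^{-j}.
\end{equation}
In particular, $\xi(\omega)$ determines $\omega$.

\emph{Step 3: the output map.} Let $g(\xi(\omega),\phi)$ be the prediction \eqref{eq:clip}. Two paths that first differ at depth $j$ share $\pi_0,\dots,\pi_{j-1}$, so their predictions differ by at most $4r_{j-1}=8\lambda^{1-j}$ in each coordinate. By \eqref{eq:sep}, $g$ is Lipschitz in $\xi$, uniformly in $\phi$. Each coordinate of $g$ is also $1$-Lipschitz in $\phi$, being a limit of iterated minima and maxima of $1$-Lipschitz affine functions.

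Extend each coordinate of $g$ to a Lipschitz function on $\R^N\times\R^q$, and truncate it to $[-4,4]$. Let the adaptive law apply the switching law to points of the form $\xi(\omega)$, and send every other point to the code of a fixed path. After one step the state lies in $[0,1]^N$, and \eqref{eq:reggain} holds from every initial state.

\emph{Step 4: the network.} Take $q=p$. Node $i$ uses
\[
x_{i,k+1}=A_\ast z_{i,k}+B_\ast u_k+g(\xi_{i,k},u_k),\qquad \phi_k=u_k,\qquad y_k=z_{i,k+1}-A_\ast z_{i,k}-B_\ast u_k .
\]
Put $\tilde z_k=z_{i,k}-x_{0,k}$. Then
\[
y_k=\Theta u_k+\nu_k,\qquad \nu_k=\delta_k+\tilde z_{k+1}-A_\ast\tilde z_k,\qquad x_{i,k+1}-z_{i,k+1}=\hat y_k-y_k .
\]
Proceed in a topological order of the acyclic graph. If the in-neighbors of $i$ have linear gain $c'$, where the source has gain $0$, then $\limsup\|\tilde z_k\|\le c'\bar\delta$. By \eqref{eq:reggain}, node $i$ has linear gain $c'+6\sqrt n\lambda\big(1+(1+\|A_\ast\|)c'\big)$. The source state and the tracking errors are bounded, so all signals are bounded. \qed

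\medskip\noindent\textbf{Proof of Corollary~\ref{cor:A}:}
Write $A_0=A_\ast+\Delta A$ and $\nu_k=\delta_k+\tilde z_{k+1}-A_0\tilde z_k$, and let $\bar\nu=\limsup\|\nu_k\|$. Then $z_{i,k+1}=A_0z_{i,k}+(B_\ast+\Theta)u_k+\nu_k$. Since $\|A_\ast\|+a<1$, we have $\limsup\|z_{i,k}\|\le C_3(1+\bar\nu)$ for a known $C_3$. Put $R=2C_3+2$ and $q=n+p$, and use
\[
\phi_k=\frac1R\begin{bmatrix}z_{i,k}\\u_k\end{bmatrix},\qquad
y_k=\frac{z_{i,k+1}-A_\ast z_{i,k}-B_\ast u_k}{2R}=\tfrac12[\Delta A,\ \Theta]\,\phi_k+\frac{\nu_k}{2R},
\]
with $x_{i,k+1}=A_\ast z_{i,k}+B_\ast u_k+2R\,g(\xi_{i,k},\phi_k)$. If $\bar\nu\le1$, this is a regression of the form \eqref{eq:reg}, and \eqref{eq:reggain} applies. If $\bar\nu>1$, then $g$ is bounded and $\limsup\|y_k\|$ is at most a constant times $\bar\nu$. In both cases $\limsup\|x_{i,k}-z_{i,k}\|$ is at most a constant times $\bar\nu$. The induction in Step~4 above completes the proof. \qed

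\medskip\noindent\textbf{Proof of Corollary~\ref{cor:bits}:}
Here $g_\w=g(\xi,\cdot)$, so there are at most $M$ distinct predictors. For $r\ge\varepsilon$ we have $\bar\alpha(r)\le(c+2)r$. Apply Lemma~\ref{lem:chain} to the blocks in Step~1 of the proof of Theorem~\ref{thm:order}(i), with $R=1$ and $\rho=\tau^p\varepsilon$. All their tolerances exceed $\varepsilon$, so we obtain at least $(\kappa\tau^{-p-1}/\varepsilon)^{D_p}$ distinct predictors.

For the converse, cut the tree of Lemma~\ref{lem:tree} at the least depth $L$ with $6\sqrt n\lambda^{-L}\le\varepsilon$, and let $\xi$ be the current leaf. Step~1 of the proof of Theorem~\ref{thm:order}(ii) applies to the levels $j\le L$. Lemma~\ref{lem:clip} then gives linear gain $6\sqrt n\lambda$ and residual $\varepsilon$. The number of leaves is at most $\lambda^{(D_p+\eta)L}\le(6\sqrt n\lambda/\varepsilon)^{D_p+\eta}$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:bank}:}
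Let $r_j>2\bar\delta$, and take $k$ so large that $\|\delta_k\|\le r_j/2$. Write $v=y_k-\Theta_{j,k}u_k$ and $d=\operatorname{dz}_j(v)$. Then $d^\top(v-\delta_k)\ge\|d\|^2$. Since the projection is nonexpansive and $\|u_k\|\le1$,
\[
\|\Theta_{j,k+1}-\Theta\|_F^2-\|\Theta_{j,k}-\Theta\|_F^2\le-2d^\top(v-\delta_k)+\|d\|^2\le-\|d\|^2 .
\]
Hence $d\to0$, and $\|v\|\le r_j$ for all large $k$. Lemma~\ref{lem:clip} proves the first statement.

For the converse, put $J=S+2$ and suppose that $\varepsilon\le(8c+16)^{-J}$. The choice $r_j=(8c+16)^{-j}$ satisfies $\bar\alpha(r_j)\le r_{j-1}/8$ for $1\le j\le J$. So \eqref{eq:alt} holds, and $\psi$ changes sign in each of the $J-1$ intervals $(t_{j+1},t_j)$.

The function $\psi$ is continuous and agrees at each point with one of $S$ affine functions. Each of these intervals contains a zero of $\psi$ that is a limit of points where $\psi\ne0$. That point is the unique zero of one of the affine functions. Different intervals therefore need different functions, and $S\ge J-1=S+1$, a contradiction. \qed

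\end{document}
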